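# Warm Transfers and the Square-Root Law: A Pooled Gatekeeper Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service desk must decide how many gatekeepers and experts to employ, when to transfer each request, and how long the gatekeeper should stay on the line afterward. We determine the order of the optimal cost in excess of a congestion-free benchmark, over all staffing levels and all nonanticipating policies. The model has Poisson arrivals at rate $\lambda$, one request type, smoothly diminishing returns to gatekeeper time, exponential service by unassisted experts, and a costly outside provider. When warm handoffs can be interrupted, the sign of one explicit index decides whether the excess is of order $1$, $\lambda^{1/3}$ or $\lambda^{1/2}$. Our upper and lower bounds match uniformly through the transition, and a simple pull policy with no safety staffing attains them. When transfers are cold, or handoff lengths are fixed at the moment of transfer, the excess over the corresponding benchmark is of order $\lambda^{1/2}$, barring a tie between the two transfer types. Warm transfers can therefore remove the square-root cost of randomness from both tiers at once, provided they can be cut short.

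## 1. Introduction

Many service desks have two tiers. Gatekeepers try to resolve incoming requests, and experts take over those that remain. Dada, Hathaway and Kagan (2026) observe that the manner of the transfer is itself a decision. In a cold transfer the gatekeeper leaves at once, while in a warm transfer the gatekeeper stays to help the expert. They characterize optimal decisions for one gatekeeper whose expert is available with a fixed probability. They regard the pooled problem as intractable, and staff a larger desk by splitting traffic among independent agents. This leaves three questions open:

- **Pooling:** How should transfers respond to congestion when all gatekeepers share one arrival stream?
- **Expert capacity:** What changes when the transfers themselves congest the experts?
- **Staffing:** If both pools are staffed and controlled optimally, how much does randomness cost the firm?

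The customary answer to the last question is the square-root law: randomness adds a cost of order $\sqrt\lambda$ in idle staff, waiting or lost customers (Borst et al. 2004). We show that with warm transfers this answer can be wrong, and we identify exactly when.

In §3 we formulate a pooled, continuous-time counterpart of the model of Dada et al. Requests are homogeneous, gatekeeper time has smoothly diminishing returns, unassisted expert times are exponential, and requests may be sent outside at a premium. In §4 we introduce an index $\theta$, which measures the harm to customers from moving one gatekeeper from a handoff to a diagnosis. Table 1 gives the resulting laws.

**Table 1. Optimal Cost in Excess of the Congestion-Free Benchmark**

| Transfer protocol | Index | Excess cost per unit time |
|---|---|---|
| Interruptible warm handoffs | $\theta>0$ | $\Theta(1)$ |
| Interruptible warm handoffs | $\theta=0$ | $\Theta(\lambda^{1/3})$ |
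| Interruptible warm handoffs | $\theta<0$ | $\Theta(\lambda^{1/2})$ |
| Cold only, or length fixed at transfer | any | $\Theta(\lambda^{1/2})$ |

*Note.* The last row uses that protocol's own benchmark and the conditions of Theorem 3.

In §5 we give a policy that attains the first three rows. A free expert takes the oldest diagnosis, and an arrival that finds no free gatekeeper ends the oldest handoff. In §6 we add a chatbot channel.

The paper contributes in three ways. First, it solves the joint staffing and transfer problem for this model up to a constant factor in the excess cost, and up to an additive constant when $\theta>0$. Second, it identifies a phase transition. A firm whose only service costs are wages lies exactly at the critical point. Third, it identifies a new role for warm transfers, as a buffer that protects both tiers.

## 2. Overview and Related Literature

### 2.1 Overview

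The firm chooses $k$ gatekeepers, $m$ experts and a policy $\pi$. Let $\mathcal C(k,m,\pi)$ be its long-run average cost. Let $\varphi$ be the least expected cost of a request when employees are always available and are paid only while they work. We study

$$R^*(\lambda)=\inf_{k,m,\pi}R(k,m,\pi),\qquad R(k,m,\pi)=\mathcal C(k,m,\pi)-\lambda\varphi. \tag{1}$$

### 2.2 Related Research

**Gatekeeper Systems.** Shumsky and Pinker (2003) study gatekeepers' referral decisions, and Hathaway et al. (2023) study their response to congestion. Hasija et al. (2005) staff both tiers under a static referral rate. Ata and Kaşıkaralar (2026) compute routing policies for call centers with transfers from a Brownian approximation. In these models a request does not occupy both tiers at once. We take that feature from Dada et al. (2026).

**Departures from the Square-Root Law.** The closest result is that of Bassamboo and Randhawa (2010), who show that fluid staffing can be $O(1)$-optimal for one overloaded pool with abandonment. Under our policy the diagnosis stage resembles their queue, with resolution in place of abandonment. Here, however, each place in that queue is a paid gatekeeper, so its fluctuations of order $\sqrt\lambda$ must also be absorbed. Pang and Perry (2015) obtain logarithmic safety staffing by blending in outbound calls. Kim and Randhawa (2018) obtain a cube-root loss through dynamic pricing. In an overloaded loss system the optimal loss is logarithmic (Xie et al. 2025), and lookahead makes it bounded (Bray 2026). Our firm has no outside work, prices or lookahead.

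**Discretionary Service.** The idea that service quality can buffer variability is due to Hopp et al. (2007); see also Alizamir et al. (2013) and Elmachtoub et al. (2026). Chan et al. (2012) study ending one service early to admit another. Chan et al. (2014) and Dong et al. (2015) show that congestion-dependent service can reinforce congestion. A similar feedback arises here when $\theta<0$, and we prove that no policy escapes its cost.

**Related Methods.** Our lower bounds combine workload arguments (Harrison and Van Mieghem 1997) with the principle that unstable zeros limit the accuracy of a regulator (Kwakernaak and Sivan 1972). Our upper bound uses stationary drift equations, as in Eryilmaz and Srikant (2012).

## 3. Pooled Gatekeeper Model

### 3.1 Resolution Process

Requests arrive at an initially empty desk as a Poisson process of rate $\lambda$. Each passes through up to three phases and leaves when it is resolved. Its *age* is the service time it has received in its current phase.

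- A **diagnosis** of age $a$ occupies one gatekeeper and is resolved at rate $\eta(a)$.
- A **handoff** of age $s$ occupies one gatekeeper and one expert and is resolved at rate $\mu+\nu(s)$.
- **Expert service** occupies one expert and is resolved at rate $\mu>0$.

**ASSUMPTION 1** *The functions $\eta$ and $\nu$ are positive and continuously differentiable on $[0,\infty)$, with strictly negative derivatives.*

The firm may take the following actions at any time.

**Transfer:** A diagnosis becomes a handoff of age zero.

**Release:** The gatekeeper leaves a handoff, which becomes expert service. A cold transfer is a transfer followed at once by a release, and by a hold if no expert is free.

**Hold:** A request in any phase is paused, to be resumed later. While paused it occupies nobody, does not age and cannot be resolved. This permits queues before either tier.

**Overflow:** A request is sent to an outside provider, or turned away, at cost $r$.

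Gatekeepers and experts earn wages $w>0$ and $v>0$, whether busy or idle. A customer in service costs $h\ge0$ per unit time, reduced by $b\ge0$ during a handoff. Each transfer costs $c\ge0$, and a customer on hold costs $h_0>0$ per unit time. Thus $c$ represents aversion to transfers and $b$ the preference for warm ones.

A policy may use the whole history and independent randomization. Its cost $\mathcal C$ is the upper limit, as $T\to\infty$, of the expected cost on $[0,T]$ divided by $T$.

### 3.2 Congestion-Free Benchmark

Put

$$F(a)=e^{-\int_0^a\eta},\qquad G(s)=e^{-\mu s-\int_0^s\nu},\qquad K_E=(v+h)/\mu .$$

Here $K_E$ is the expected cost of leaving a request with an expert. A handoff is worth continuing until the age $\sigma$ at which

$$K_E\,\nu(\sigma)=w-b. \tag{2}$$

The full expected cost of a transfer is then

$$K=c+K_E(1-J),\qquad J=\int_0^\sigma(\nu(s)-\nu(\sigma))G(s)\,ds<1 .$$

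A diagnosis is worth continuing until the age $\tau$ at which

$$K\eta(\tau)=w+h. \tag{3}$$

**ASSUMPTION 2** *Equations (2) and (3) have solutions $\sigma,\tau>0$, and $r>c+(w+v+h)/\mu$.*

Under this plan a fraction $p=F(\tau)$ of requests is transferred, and $\varphi=(w+h)\int_0^\tau F+pK$. The mean numbers of diagnoses, handoffs and busy experts are

$$D^*=\lambda\int_0^\tau F,\qquad H^*=\lambda p\int_0^\sigma G,\qquad m^*=H^*+\lambda pG(\sigma)/\mu .$$

Assumptions 1 and 2 are in force throughout.

## 4. Policy Analysis

We first express the excess cost as a sum of nonnegative losses. We then state its optimal order and examine less flexible protocols. All theorems are proved in the electronic companion.

### 4.1 Accounting for Waste

Let $\hat\eta=(\eta-\eta(\tau))^+$ and $\hat\nu=(\nu-\nu(\sigma))^+$. For $z\ge0$ define

$$f_z(a)=\int_a^\infty\hat\eta(x)e^{-z(x-a)}\frac{F(x)}{F(a)}dx,\qquad g_z(s)=\int_s^\infty\hat\nu(x)e^{-z(x-s)}\frac{G(x)}{G(s)}dx .$$

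The benchmark cost-to-go $V$ is $K(1-f_0(a))$ in diagnosis, $K_E(1-g_0(s))$ in a handoff, and $K_E$ in expert service. Let the *waste* $\Omega(T)$ be the total of the charges in Table 2 over $[0,T]$. All of them are nonnegative.

**Table 2. Waste**

| Source | Charge |
|---|---|
| Idle gatekeeper, idle expert, request on hold | $w$, $v$, $h_0$ per unit time |
| Diagnosis in progress at age $a$ | $K(\eta(\tau)-\eta(a))^+$ per unit time |
| Handoff in progress at age $s$ | $K_E(\nu(\sigma)-\nu(s))^+$ per unit time |
| Transfer at age $a$ | $Kf_0(a)$ |
| Release at age $s$ | $K_Eg_0(s)$ |
| Overflow | $r-V$ |

**THEOREM 1** *For all staffing levels and every policy of finite cost, $R=\limsup_{T\to\infty}\mathbb E\,\Omega(T)/T$. In particular, $R\ge0$.*

Idleness and holding waste money at a linear rate, whereas a small error in timing causes only quadratic waste. The question is whether cheap changes in timing can absorb all the randomness.

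### 4.2 The Optimal Excess Cost

Define

$$\theta=h+b-c\,\eta(\tau)=K_E\big[(1-J)\eta(\tau)-\nu(\sigma)\big], \tag{4}$$

where the second equality follows from (2) and (3). Let

$$\Lambda(\lambda,\theta)=\begin{cases}\min\{1/\theta,\ \lambda^{1/3}\},&\theta>0,\\ \max\{\lambda^{1/3},\ \sqrt{|\theta|\lambda}\},&\theta\le0.\end{cases}$$

**THEOREM 2** *Fix $\eta,\nu,\mu$, and let the cost parameters range over a compact set on which Assumption 2 holds. There are constants $\epsilon,C,\lambda_0>0$ such that, throughout this set and for all $\lambda\ge\lambda_0$,*

$$\epsilon\,\Lambda(\lambda,\theta)\le R^*(\lambda)\le C\,\Lambda(\lambda,\theta).$$

To see why $\theta$ matters, suppose that a full desk makes room for one more customer by moving a gatekeeper from the end of a handoff to the end of a diagnosis. The first expression in (4) is the resulting cost to customers.

The second expression is proportional to the effect on throughput. The extra diagnosis resolves requests at rate $\eta(\tau)$. The lost handoff slows the experts by $\nu(\sigma)$. Slower experts start fewer fresh handoffs, which multiplies this loss by $1/(1-J)$. A backlog therefore drains if $\theta>0$, wanders if $\theta=0$, and grows if $\theta<0$.

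All three cases occur. If $h=b=c=0$, so that wages are the only service costs, then $\theta=0$. This is the analogue of the operational model of Dada et al., in which transfer costs are expert compensation. From there, a small increase in $h$ or $b$ gives $\theta>0$, and a small increase in $c$ gives $\theta<0$. The uniformity in Theorem 2 shows that the critical window has width of order $\lambda^{-1/3}$.

### 4.3 Cold and Scripted Transfers

Call a policy *scripted* if, at each transfer, it must choose a length $\ell$ from a compact menu $\mathcal M\subset[0,\infty)$ and release the gatekeeper exactly at handoff age $\ell$. The choice may depend on congestion, and all other actions remain available. The menu $\{0\}$ allows only cold transfers. The menu $\{0,\tau_w\}$ corresponds to the two transfer types of Dada et al.

A transfer with length $\ell$ has expected cost

$$K(\ell)=c+K_E\Big(1-\int_0^\ell(\nu(s)-\nu(\sigma))G(s)\,ds\Big).$$

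Let $K_{\mathcal M}$ be its minimum over $\mathcal M$. Define $\tau_{\mathcal M}$ and $\varphi_{\mathcal M}$ as in §3.2, with $K_{\mathcal M}$ in place of $K$.

**THEOREM 3** *Suppose that $\tau_{\mathcal M}>0$ exists, and that zero and a positive length do not both minimize $K(\ell)$ over $\mathcal M$. Then the optimal cost over staffing levels and scripted policies is $\lambda\varphi_{\mathcal M}+\Theta(\sqrt\lambda)$.*

If $\sigma\in\mathcal M$, the conditions hold and $\varphi_{\mathcal M}=\varphi$. Scripted and interruptible handoffs then have the same benchmark. Yet for $\theta>0$ the first protocol costs order $\sqrt\lambda$ more than the second.

## 5. The Pull Policy

Staff both pools at their offered loads:

$$k=\lceil D^*+H^*\rceil,\qquad m=\lceil m^*\rceil. \tag{5}$$

Let $L=\lambda^{2/3}$ if $\theta\ge-\lambda^{-1/3}$, and $L=\sqrt{\lambda/|\theta|}$ otherwise. The policy keeps the number $H$ of handoffs between $H_-=\lfloor H^*-L\rfloor$ and $H_+=\lceil H^*+L\rceil$. For large $\lambda$ we have $1\le H_-<H_+<\min(k,m)$. There are two rules, each with a safeguard.

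**Arrival:** An idle gatekeeper takes the request. If there is none, the gatekeeper in the oldest handoff is released and takes it. If that release would bring $H$ below $H_-$, the oldest diagnosis is overflowed instead, and its gatekeeper takes the request.

**Expert completion:** The oldest diagnosis is warm transferred to the expert who has just finished. If this would bring $H$ above $H_+$, the expert instead starts a *dummy* handoff with a gatekeeper released from the oldest handoff. Otherwise, if no diagnosis is in progress, the expert starts a dummy handoff with an idle gatekeeper.

A dummy is a simulated request. It is counted and treated like any other, but the employees assigned to it are really idle. Initially every expert has a dummy, and $H_-$ of these are handoffs.

**THEOREM 4A** *In the setting of Theorem 2, the pull policy with staffing (5) satisfies $R\le C\Lambda(\lambda,\theta)$ for all $\lambda\ge\lambda_0$.*

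**THEOREM 4B** *Fix the parameters with $\theta>0$. Under the pull policy with staffing (5), no customer is put on hold, the mean number of idle employees is $O(1)$, and overflows and dummies occur at rate $O(\lambda^{-n})$ for every $n$.*

The two rules need no knowledge of rates or costs. Only the staffing levels and safeguards do. When $\theta>0$, the desk runs essentially without waiting or loss, and it employs no safety staff in either tier.

## 6. Application to Chatbot-Enabled Service Design

Suppose the firm also chooses one of finitely many chatbot designs $i$, possibly including no chatbot. Design $i$ costs $B_i(\lambda)$ per unit time and passes each request to the desk independently with probability $\pi_i>0$. These requests have resolution curve $\eta_i$. The other parameters are common to all designs, and Assumptions 1 and 2 hold for each.

By (3), $\theta=h+b-c(w+h)/K$, which does not involve $\eta_i$. So the choice of design cannot move the desk from one regime to another.

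**COROLLARY 1** *Choose the design that minimizes $B_i(\lambda)+\lambda\pi_i\varphi_i$, staff it by (5), and use the pull policy. The total cost is within $O(\Lambda(\lambda,\theta))$ of the joint optimum over designs, staffing levels and policies.*

Indeed, Theorem 1 bounds the cost of design $i$ below by $B_i(\lambda)+\lambda\pi_i\varphi_i$. Theorem 4A bounds the excess of the chosen design, since $\Lambda$ is nondecreasing in $\lambda$. For $\theta>0$, the channel, staffing and control decisions can thus be made one after another at a bounded total loss.

## 7. Conclusion

In the pooled desk studied here, the cost of randomness depends on the transfer protocol. Timing the transfers keeps the experts busy, and timing the releases keeps the gatekeepers busy. Together these controls leave only a bounded excess cost exactly when $\theta>0$. Committing to handoff lengths in advance restores the square-root law, under the conditions of Theorem 3.

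Our results give orders, not leading constants. They use continuous diminishing returns, so they do not cover a short list of indivisible attempts. Several request types, general expert service times and demand that responds to service quality remain open.

## Electronic Companion

Throughout, $\lambda$ is large and $\|\cdot\|_n$ is the $L^n$ norm. The positive constants $\epsilon$, $C$ and $C_n$ may change from line to line. They do not depend on $\lambda$, the staffing levels or the policy. In the proofs of Theorems 2 and 4A they are uniform over the compact parameter set, on which $\sigma$ and $\tau$ vary continuously.

We use two inequalities of Burkholder (1973), in their standard continuous-time form. For a martingale $N$ that starts at zero and has quadratic variation $[N]$,

$$y\,\mathbb P\big([N]_\infty^{1/2}>y\big)\le3\sup_t\mathbb E|N_t|\quad(y>0),\qquad \|N_t\|_n\le C_n\big\|[N]_t^{1/2}\big\|_n\quad(n\ge2). \tag{EC.1}$$

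### EC.1 Proof of Theorem 1

We have $0\le f_z\le f_0\le1-p$ and $0\le g_z\le g_0\le1-G(\sigma)$. Also $g_0(0)=J$ and $K(1-f_0(0))=\varphi$. Differentiation gives

$$\begin{aligned}(1-f_z)'-(\eta+z)(1-f_z)&=-(\eta(\tau)+z)+(\eta(\tau)-\eta)^+,\\ (1-g_z)'-(\mu+\nu+z)(1-g_z)&=-(\mu+z+\nu(\sigma))+(\nu(\sigma)-\nu)^+.\end{aligned} \tag{EC.2}$$

Attribute the wage of each busy employee to the request being served. By (EC.2) with $z=0$, together with (2) and (3), the cost rate of a request plus the drift of its value $V$ is its running charge in Table 2. At a transfer, release or overflow, the cost plus the jump in $V$ is the listed charge. Each arrival adds $\varphi$ to the sum of the values. Hence

$$\mathbb E[\text{cost on }[0,T]]+\mathbb E\sum_{\text{present at }T}V=\lambda\varphi T+\mathbb E\,\Omega(T).$$

Let $n(t)$ be the expected number of requests present. Finite average cost and $h_0>0$ imply $\int_0^Tn=O(T)$. Since $n(t)\ge n(T)-\lambda(T-t)$ and $n(T)\le\lambda T$, this integral is at least $n(T)^2/(2\lambda)$. So $n(T)=O(\sqrt T)$. As $V$ is bounded, dividing by $T$ proves the theorem. ∎

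### EC.2 Proof of Theorem 2

The upper bound is Theorem 4A. The lower bound rests on the following lemma, in which $\mathcal F_t$ is the history at time $t$.

**LEMMA EC.1** *Let $N$ be an $L^2$-bounded martingale that starts from zero at time $t$. Suppose that it jumps by at least $\epsilon_0$ at each arrival in $(t,t+T]$, where $\lambda T\ge8$. If $B$ is integrable and $N_\infty+B$ is $\mathcal F_t$-measurable, then $\mathbb E|B|\ge\epsilon_0\sqrt{\lambda T}/17$.*

*Proof.* Conditioning on $\mathcal F_t$ gives $N_\infty=\mathbb E[B\mid\mathcal F_t]-B$, so $\mathbb E|N_\infty|\le2\mathbb E|B|$. By Chebyshev's inequality, the interval contains more than $\lambda T/2$ arrivals with probability at least $1/2$. Apply (EC.1) with $y=\epsilon_0\sqrt{\lambda T/2}$. ∎

Fix staffing levels and a policy with $R<\infty$.

**Step 1: A discounted workload.** Let $z>0$ lie in a bounded range, and put

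$$\kappa=1-g_z(0),\qquad \chi(z)=\kappa(\eta(\tau)+z)-\nu(\sigma).$$

By (4), $\chi(0)=\theta/K_E$. Since $g_z(0)$ decreases in $z$, we have $1-J\le\chi'(z)\le C$.

Give each request a weight $\psi$. It equals $1$ in expert service and $1-g_z(s)$ in a handoff. In diagnosis it equals

$$\psi_D(a)=\kappa(1-f_z(a))-\chi\,y_z(a),\qquad y_z(a)=\int_a^{\max(a,\tau)}e^{-z(x-a)}\frac{F(x)}{F(a)}dx\le(\tau-a)^+ .$$

By (EC.2), the drift of a request's weight, minus $z\psi$, is

$$\begin{array}{ll}-\nu(\sigma)+\kappa(\eta(\tau)-\eta(a))^+-\chi\mathbf 1\{a>\tau\}&\text{in diagnosis},\\ -\nu(\sigma)-(\mu+z)+(\nu(\sigma)-\nu(s))^+&\text{in a handoff},\\ -(\mu+z)&\text{in expert service},\\ -z\psi&\text{on hold}.\end{array}$$

The weight jumps by $\kappa f_z(a)+\chi y_z(a)$ at a transfer, by $g_z(s)$ at a release, and by $-\psi$ at an overflow. Solving the first line backward from $\psi_D(\tau)=\kappa$ gives

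$$\psi_D(0)=\nu(\sigma)y_z(0)+\kappa pe^{-z\tau}\ge\epsilon .$$

Let $\Phi$ be the total weight of the requests present. Writing the number of busy employees as staff minus idle, we obtain

$$d\Phi=\big[z\Phi+\lambda\psi_D(0)-\nu(\sigma)k-(\mu+z)m\big]dt+dM+dB. \tag{EC.3}$$

Here $M$ is the martingale of compensated arrival and resolution jumps, and $B$ collects the remaining terms.

For each request, let $\xi$ be $\tau-a$ if it has been transferred at an age $a<\tau$, and its diagnosis time beyond $\tau$ otherwise. Let $\Xi(T)$ be the sum of these quantities at time $T$. Comparing each term of $B$ with Table 2 shows that

$$|dB|\le C\,d\Omega+|\chi|\,d\Xi .$$

**Step 2: Timing errors.** Since $\eta'<0$, we have $f_0(a)\ge\epsilon(\tau-a)^2$ for $a\le\tau$, and $\eta(\tau)-\eta(a)\ge\epsilon\min(a-\tau,1)$ for $a\ge\tau$. Each request has therefore wasted at least $\epsilon\min(\xi^2,\xi)$. By the Cauchy–Schwarz inequality,

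$$\mathbb E\,\Xi(T)\le C\,\mathbb E\,\Omega(T)+C\sqrt{\lambda T\,\mathbb E\,\Omega(T)} .$$

Let $\bar B(T)$ be the expected total variation of $B$ on $[0,T]$. Theorem 1 and the boundedness of $\chi$ give

$$\limsup_{T\to\infty}\bar B(T)/T\le C\big(R+|\chi|\sqrt{\lambda R}\big). \tag{EC.4}$$

**Step 3: The noise must be cancelled.** Multiply (EC.3) at time $x$ by $e^{-z(x-t)}$ and integrate over $x>t$. Since $\mathbb E|\Phi(x)|=O(x)$, there is no term at infinity. Hence

$$\int_t^\infty e^{-z(x-t)}dM(x)+\int_t^\infty e^{-z(x-t)}dB(x)$$

equals a constant minus $\Phi(t)$. Lemma EC.1, on an interval of length $1/z$, yields

$$\int_t^\infty e^{-z(x-t)}d\bar B(x)\ge\epsilon\sqrt{\lambda/z}\qquad\text{for every }t.$$

The integral of the left side over $t\in[0,T]$ is at most $\int_T^\infty e^{-z(x-T)}\bar B(x)\,dx$. Divide by $T$, let $T\to\infty$, and use (EC.4). This gives

$$\epsilon\sqrt{\lambda z}\le R+|\chi(z)|\sqrt{\lambda R}. \tag{EC.5}$$

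**Step 4: Choice of $z$.** Take $z=\max(|\theta|,\lambda^{-1/3})$. Then $|\chi(z)|\le Cz$, so (EC.5) gives $R\ge\epsilon\min(\sqrt{\lambda z},1/z)$. Since $\lambda z^3\ge1$, we get $R\ge\epsilon/z$. This is the required bound when $\theta\ge-\lambda^{-1/3}$.

If $\theta<-\lambda^{-1/3}$, the bounds on $\chi'$ show that $\chi$ has a root between $\epsilon|\theta|$ and $C|\theta|$. At this root (EC.5) gives $R\ge\epsilon\sqrt{\lambda|\theta|}$. ∎

### EC.3 Proof of Theorem 3

In this section $K$, $\tau$, $p$, $\hat\eta$, $f_0$ and $\varphi$ refer to the menu $\mathcal M$.

**Lower bound.** For a transferred request, let $V$ be the expected remaining cost of following its script without interruption. Then $V\le(w+v+h)/\mu$ after transfer, and $K\le c+(w+v+h)/\mu$. So $r-V\ge\epsilon$ in every state. The proof of Theorem 1 now applies with two changes. Handoffs and releases waste nothing, and a transfer with length $\ell$ wastes $Kf_0(a)+K(\ell)-K$.

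There are two cases.

- *All minimizers are positive.* Let $\delta$ be half the smallest one. Call $\ell$ regular if $\ell>\delta$, and put $\kappa(y)=\int_0^yG$.
- *Zero is the only minimizer.* Let $\delta=1$. Call only $\ell=0$ regular, and put $\kappa(y)=\int_0^ye^{-\mu s}ds$. Since $K(\ell)$ decreases strictly on $[0,\sigma]$, the menu contains no point of $(0,\sigma]$.

In both cases the irregular lengths form a compact set without a minimizer, so each use of one wastes at least $\epsilon$.

Fix a window $[t,t+\delta]$, and let $y$ denote the time left in it. Price gatekeeper time at $\alpha(y)=\kappa'(y)+\eta(\tau)\kappa(y)$. Price expert time at $\beta(y)=1-\alpha(y)$ in the first case and at $\beta(y)=1$ in the second.

The weight of a transferred request is the expected price of the employee time that its script uses in the rest of the window. A fresh regular transfer thus has weight $\kappa(y)$. The weight of a diagnosis is

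$$\psi_D(y,a)=\kappa(y)-\int_a^\infty\kappa\big((y+a-x)^+\big)\hat\eta(x)\frac{F(x)}{F(a)}dx .$$

While the diagnosis is in progress, this weight has drift $-\alpha(y)+\kappa(y)(\eta(\tau)-\eta(a))^+$. Also $0\le\kappa(y)-\psi_D(y,a)\le\kappa(y)f_0(a)$. All weights are bounded, are Lipschitz in $y$, and vanish at $y=0$. As in (EC.3), the total weight therefore satisfies

$$-\Phi(t)=\int_0^\delta\big[\lambda\psi_D(y,0)-\alpha(y)k-\beta(y)m\big]dy+N+B,$$

where $N$ is a martingale increment and $|B|\le C(\Omega(t+\delta)-\Omega(t))$.

Each arrival in the first half of the window causes a jump of at least $p\kappa(\delta/2)$. By Lemma EC.1, every window wastes at least $\epsilon\sqrt\lambda$ in expectation. Summing over consecutive windows proves the lower bound.

**Upper bound.** Give every request the plan of transfer at age $\tau$ with a fixed minimizing length. If a request is overflowed, simulate the rest of its itinerary. The itineraries generate three streams: diagnoses, handoffs (absent if the length is zero), and whole spells with an expert. Each is a Poisson stream with independent, identically distributed durations.

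Feed each stream to its own loss system, whose number of slots is its offered load rounded up. Employ a gatekeeper for each slot of the first two systems and an expert for each slot of the third. Overflow a real request the first time any system blocks it.

Erlang's formula holds for every duration law with finite mean (Sevast'yanov 1957). It states that at load $x$ with $n$ slots the blocking probability is $(x^n/n!)/\sum_{i\le n}x^i/i!$, which is $O(x^{-1/2})$ for $n=\lceil x\rceil$. Overflows therefore occur at rate $O(\sqrt\lambda)$. Each changes the expected cost by $O(1)$, and rounding adds $O(1)$ to wages. The cost is thus at most $\lambda\varphi+O(\sqrt\lambda)$. ∎

### EC.4 Proofs of Theorems 4A and 4B

Count dummies as requests. Let $D$, $H$ and $I=k-D-H$ be the numbers of diagnoses, handoffs and unassigned gatekeepers, and put $q=D-D^*$. Let

$$d=\sum_{\text{diagnoses}}\eta(a),\qquad u=m\mu+\sum_{\text{handoffs}}\nu(s),\qquad\tilde u=u-\lambda p .$$

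Every expert completion starts a handoff, so handoffs start at rate $u\in[\epsilon\lambda,C\lambda]$. Note that $|H-H^*|\le L+1$ and $\epsilon\sqrt\lambda\le L\le\lambda^{2/3}$.

**Step 1: Stationarity.** The ages of the diagnoses and handoffs form a Markov process with bounded event rates. Consider a unit interval that contains only the following events: $k$ arrivals, and then $H_-$ pairs, each consisting of an unassisted expert completion followed by an arrival. The final state depends only on the times of these events. Their joint density is bounded below, uniformly in the initial state.

By Doeblin's criterion the process converges in total variation to a unique stationary law. We work with the stationary version on the whole time axis. Let $\rho$ be the total rate of overflows and dummy starts.

**Step 2: Ghosts.** When a diagnosis is transferred or overflowed, let a *ghost* of it keep aging and die independently at rate $\eta$. When a handoff is released, let a ghost of it keep aging and die at rate $\mu+\nu$. Include the ghosts in $\mathcal F_t$.

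Let $\Pi^D_t$ be the point process of the ages of the diagnoses and their ghosts, and define $\Pi^H_t$ likewise. The policy always removes the oldest request. Hence the live requests are the $D$ youngest points of $\Pi^D_t$ and the $H$ youngest points of $\Pi^H_t$.

Put $T_0=2\max(\tau,\sigma)$. For bounded $f$ supported in $[0,T_0]$, define noise terms by

$$\Pi^D_t(f)=\lambda\int fF+n^D_t(f),\qquad \Pi^H_t(f)=\int f(s)G(s)u(t-s)\,ds+n^H_t(f).$$

We claim that both satisfy

$$\mathbb E[n_t(f)\mid\mathcal F_{t-T_0}]=0,\qquad\|n_t(f)\|_n\le C_n\sqrt\lambda\,\sup|f| . \tag{EC.6}$$

To prove this for handoffs, fix $t$ and let $x$ run over $[t-T_0,t]$. Give a point born at time $t_i>t-T_0$ the weight $f(t-t_i)G(t-t_i)/G(x-t_i)$ while it survives. The growth of this weight exactly offsets its death rate. So the total weight, minus $\int_{t-T_0}^xf(t-y)G(t-y)u(y)\,dy$, is a martingale in $x$ that ends at $n^H_t(f)$.

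Its quadratic variation is at most $C\sup|f|^2$ times the number of births. That number is dominated by a Poisson variable of mean $C\lambda$, so (EC.1) gives the claim. The proof for diagnoses is the same.

Define the *misplacements*

$$\Delta_D=\sum_{\text{diagnoses}}(\eta(\tau)-\eta)^++\sum_{\text{their ghosts}}\hat\eta,\qquad \Delta_H=\sum_{\text{handoffs}}(\nu(\sigma)-\nu)^++\sum_{\text{their ghosts}}\hat\nu .$$

A ghost created at age $a$ contributes $f_0(a)$ in expectation to the time integral of $\Delta_D$, and likewise $g_0(s)$ for handoffs. A dummy occupies at most two employees for a mean time of at most $1/\mu$. Theorem 1 therefore gives

$$R\le C(\mathbb EI+\mathbb E\Delta_D+\mathbb E\Delta_H+\rho). \tag{EC.7}$$

By definition, $d=\eta(\tau)D+\Pi^D(\hat\eta)-\Delta_D$ and $u=m\mu+\nu(\sigma)H+\Pi^H(\hat\nu)-\Delta_H$. The benchmark satisfies

$$\lambda(1-p)=\eta(\tau)D^*+\lambda\int\hat\eta F,\qquad \lambda p-m^*\mu=\lambda p\int_0^\sigma\nu G=\nu(\sigma)H^*+\lambda pJ .$$

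Subtracting, and writing $j=\hat\nu G$, we obtain

$$d=\lambda(1-p)+\eta(\tau)q+n^D(\hat\eta)-\Delta_D, \tag{EC.8}$$

$$\tilde u=(m-m^*)\mu+\nu(\sigma)(H-H^*)+j*\tilde u+n^H(\hat\nu)-\Delta_H, \tag{EC.9}$$

where $*$ denotes convolution in time.

**Step 3: The transfer rate.** For $0\le y\le\nu(0)$, let $A_y=\{s\le\sigma:\nu(s)>y\}$ and $a_y=\lambda p\int_{A_y}G\le H^*$. Since the live handoffs are the youngest points,

$$u-m\mu=\int_0^{\nu(0)}\min\big(H,\Pi^H\{\nu>y\}\big)dy,\qquad \lambda p-m^*\mu=\int_0^{\nu(0)}a_y\,dy .$$

The two integrands differ by at most $|H-H^*|+|\Pi^H(A_y)-a_y|$. For $y\ge\nu(\sigma)$, this holds because $\{\nu>y\}=A_y$. For $y<\nu(\sigma)$, it holds because $a_y=H^*$ and the first integrand lies between $\min(H,\Pi^H(A_y))$ and $H$.

By (EC.6), stationarity and Minkowski's inequality,

$$\|\tilde u\|_n\le C_n\big(\|H-H^*\|_n+\sqrt\lambda\big)+\|\tilde u\|_n\int_0^\sigma\nu G .$$

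The last integral is at most $1-G(\sigma)$. Hence

$$\|\tilde u\|_n\le C_n\big(\|H-H^*\|_n+\sqrt\lambda\big)\le C_nL. \tag{EC.10}$$

**Step 4: Idle gatekeepers.** The process $I$ moves by unit steps. When positive, it falls at rate at least $\lambda$. It rises at rate at most

$$A=d+\mu H+u-m\mu=\lambda(1-pG(\sigma))+[d-\lambda(1-p)]+\mu(H-H^*)+\tilde u-\mu(m-m^*).$$

Since $q\le L+2$, equations (EC.6), (EC.8) and (EC.10) show that the positive part of $A-\lambda(1-pG(\sigma))$ has $L^n$ norm at most $C_n\lambda^{2/3}$. By Markov's inequality, the event $A>\lambda(1-pG(\sigma)/2)$ has probability at most $C_n\lambda^{-n}$ for every $n$.

Off this event, the drift of $I^{n+1}$ is at most $\lambda(C_n-\epsilon I^n)$. On it, the drift is at most $C_n\lambda^{n+1}$. The mean drift is zero, so $\|I\|_n\le C_n$.

Put $X_n=\|q\|_n+\sqrt\lambda$. Since $H-H^*=-q-I+O(1)$, we now have

$$X_n\le C_nL,\qquad \|H-H^*\|_n+\|\tilde u\|_n\le C_nX_n. \tag{EC.11}$$

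**Step 5: Misplacement is quadratic.** We have $|\nu(s)-\nu(\sigma)|\le C\min(|s-\sigma|,\sigma)$. Counting live handoffs older than $\sigma+x$ and ghosts younger than $\sigma-x$ gives

$$\Delta_H\le C\int_0^\sigma\Big[\big(H-\Pi^H[0,\sigma+x]\big)^++\big(\Pi^H[0,\sigma-x]-H\big)^+\Big]dx .$$

Let $Y=H-\int_0^\sigma G(s)u(t-s)\,ds$, so that $\|Y\|_n\le C_nX_n$ by (EC.11). Since $u\ge\epsilon\lambda$, each of the two terms in the integrand is at most

$$(|Y|-\epsilon\lambda x)^++(|n_x|-\epsilon\lambda x)^+,$$

where $n_x$ is the noise of the relevant interval.

The first part integrates to at most $CY^2/\lambda$. For the second, use (EC.6) and the inequality $(|n_x|-y)^+\le\min(|n_x|,|n_x|^3/y^2)$. Its $L^n$ norm is at most $C_n\min(\lambda^{1/2},\lambda^{-1/2}x^{-2})$, whose integral over $x$ is bounded.

The same argument applies to $\Delta_D$, with $Y=q$. Thus

$$\|\Delta_D\|_n+\|\Delta_H\|_n\le C_nX_{2n}^2/\lambda\le C_nL^2/\lambda, \tag{EC.12}$$

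and (EC.7) becomes

$$R\le C(X_4^2/\lambda+\rho). \tag{EC.13}$$

**Step 6: A moment balance.** Let $U$ be the renewal measure of $j$, that is, the unit mass at zero plus $j+j*j+\cdots$. It has total mass $1/(1-J)$ and a finite first moment. Iterate (EC.9), which converges in $L^n$ by stationarity, and combine the result with (EC.8). At time zero,

$$\lambda-d-u=-\eta(\tau)q(0)+\nu(\sigma)\int q(-s)\,U(ds)-Z+\mathcal E,$$

where

$$Z=n^D_0(\hat\eta)+\int n^H_{-s}(\hat\nu)\,U(ds),\qquad\|\mathcal E\|_n\le C_nL^2/\lambda .$$

The bound on $\mathcal E$ comes from Step 4 and (EC.12).

The process $q$ moves by unit steps at total rate at most $C\lambda$. Its drift is $\lambda-d-u$, minus the overflow intensity, plus the dummy intensity. Overflows occur only when $q\ge L$, and dummies start only when $q\le-L/2$.

For even $n$, set the mean drift of $q^n$ to zero. By (4), $\gamma:=\eta(\tau)-\nu(\sigma)/(1-J)$ equals $\theta/(K_E(1-J))$. We obtain

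$$(L/2)^{n-1}\rho+\gamma\,\mathbb Eq^n+\mathcal D_n\le\mathbb E\big[q^{n-1}(\mathcal E-Z)\big]+C_n\lambda X_n^{n-2}, \tag{EC.14}$$

where

$$\mathcal D_n=\nu(\sigma)\int\Big(\mathbb Eq^n-\mathbb E\big[q(0)^{n-1}q(-s)\big]\Big)U(ds).$$

By Hölder's inequality, the integrand of $\mathcal D_n$ is nonnegative.

**Step 7: Absorbing the noise.** Take $n=4$ and write $X=X_4$. Since $X\le CL$ and $L^3\le\lambda^2$,

$$\mathbb E|q^3\mathcal E|\le CX^3L^2/\lambda\le C\lambda X^2 .$$

We show that $\mathbb E[q^3Z]$ is controlled by $\mathcal D_4$. Write $\langle x\rangle=x|x|$. For real $x$ and $y$, the quantity $|\langle x\rangle-\langle y\rangle|$ lies between $\frac12|x-y|(|x|+|y|)$ and $|x-y|(|x|+|y|)$. Consequently,

$$\frac{3x^4+y^4}{4}-x^3y=\frac{(x-y)^2(3x^2+2xy+y^2)}{4}\ge\frac{(\langle x\rangle-\langle y\rangle)^2}{16},$$

$$|x^3-y^3|\le2\,|\langle x\rangle-\langle y\rangle|\,(|x|+|y|).$$

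Put $\delta(s)=\|\langle q(0)\rangle-\langle q(-s)\rangle\|_2$ and $\bar\delta^2=\int_0^{\sigma/2}\delta(s)^2ds$. Since $j\ge\epsilon$ on $[0,\sigma/2]$, the first inequality and stationarity give $\mathcal D_4\ge\epsilon\bar\delta^2$.

Stationarity also gives $\delta(t)\le\delta(s)+\delta(s+t)$ and $\delta(s+t)\le\delta(s)+\delta(t)$. Averaging the first of these over $s\in[0,\sigma/4]$ shows that $\delta(t)\le C\bar\delta$ for $t\le\sigma/4$. The second then gives $\delta(t)\le C(1+t)\bar\delta$ for all $t$.

Let $n_{-s}$ be either noise term. By (EC.6) and Hölder's inequality with exponents $2,4,4$,

$$\big|\mathbb E[q(0)^3n_{-s}]\big|=\big|\mathbb E\big[(q(0)^3-q(-s-T_0)^3)\,n_{-s}\big]\big|\le C\,\delta(s+T_0)\,X\sqrt\lambda .$$

As $U$ has a finite first moment,

$$|\mathbb E[q^3Z]|\le C\bar\delta X\sqrt\lambda\le\mathcal D_4+C\lambda X^2 .$$

So (EC.14) reduces to

$$(L/2)^3\rho+\gamma\,\mathbb Eq^4\le C\lambda X^2. \tag{EC.15}$$

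**Step 8: Proof of Theorem 4A.** If $\theta<0$, the definition of $L$ gives $|\theta|L^2\le\lambda$. Hence $|\gamma|\,\mathbb Eq^4\le C|\theta|L^2X^2\le C\lambda X^2$. For either sign of $\theta$, (EC.15) therefore gives $\rho\le C\lambda X^2/L^3$. With (EC.13) and $L^3\le\lambda^2$,

$$R\le C\lambda X^2/L^3\le C\lambda/L .$$

For $\theta\le0$ we have $\lambda/L=\Lambda(\lambda,\theta)$, which proves the claim.

For $\theta>0$ the display gives both $R\le C\lambda^{1/3}$ and $R\le CX^2/\lambda$. Moreover, (EC.15) and $\lambda\le X^2$ give $\theta X^4\le C\lambda X^2$. So $X^2\le C\lambda/\theta$, and $R\le C/\theta$. ∎

**Step 9: Proof of Theorem 4B.** The policy never uses holds. The bound on idle employees follows from Theorems 1 and 4A.

Now let constants depend on the fixed $\theta>0$. We have $\|Z\|_n+\|\mathcal E\|_n\le C_n\sqrt\lambda$. For every even $n$, (EC.14) then gives

$$(L/2)^{n-1}\rho+\gamma\|q\|_n^n\le C_n\sqrt\lambda\,X_n^{n-1}.$$

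The second term on the left forces $X_n\le C_n\sqrt\lambda$. The first then gives

$$\rho\le C_n\lambda^{n/2}/L^{n-1}=C_n\lambda^{2/3-n/6}.$$

Since $n$ is arbitrary, the proof is complete. ∎
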